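# A Short Proof of the Capacity-Distortion Theorem for Memoryless ISAC Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the point-to-point capacity-distortion (C-D) theorem of Li, Andrei, Djuhera, Mönich and Boche. The channel is memoryless with finite alphabets. Its encoder observes a noisy version of the state and a fixed function of each past output, and its receiver decodes a message and estimates the state. Wherever the single-letter expression of the theorem is nonnegative, it equals the C-D function for strictly causal and causal side information, and is a lower bound for noncausal side information. Achievability in all three cases follows from one application per block of the Poisson matching lemma of Li and Anantharam, whose finite version we prove in a few lines. No typical sets, bins or auxiliary rates are needed. The converse is the difference of two chain-rule expansions.

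## I. Introduction

### A. Background and Related Works

In integrated sensing and communications (ISAC), one signal must both carry data and help a receiver learn the channel state. The C-D function gives the largest data rate compatible with a prescribed estimation error. Early results treat an encoder that knows the state in advance [1] or not at all [2]. Choudhuri, Kim and Mitra [3] settled the strictly causal and causal cases, and Bross and Lapidoth [4] added output feedback. Li, Andrei, Djuhera, Mönich and Boche [5, Theorem 1] allow noisy side information and partial feedback, and cover three causality levels with one formula. That theorem is the subject of this paper.

The achievability proofs in [3], [5] use block Markov coding with Wyner–Ziv binning [6]. The noncausal case of [5] adds Gelfand–Pinsker binning [7]. The simplest earlier proof that we know for general side information and feedback is due to Li, Chen, Andrei, Djuhera, Mönich and Boche [8]. It treats the strictly causal case and reaches the causal case through Shannon strategies. Backward decoding removes the bins there, but a two-layer codebook, a description rate, and separate covering and decoding analyses remain. The converses in [5], [8] follow [4].

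Our main tool is the Poisson matching lemma of Li and Anantharam [9]. Its finite-alphabet coupling also appears in [10], [11]. Short proofs of Gelfand–Pinsker and Wyner–Ziv achievability are given in [9, Theorems 2 and 3], and we borrow from [9, Theorem 4] the idea of matching a source word and a channel word together. Other ways of merging source and channel coding include hybrid coding [12] and the network frameworks of [13], [14].

### B. Contributions

Neither the theorem nor the matching lemma is new. Our contribution is the following proof.

1. **Achievability.** In each block, the message, the description of the previous block and the current channel word are selected as a single object. There is one error event per block, controlled by a likelihood ratio whose exponent is the rate formula itself. One code and one analysis serve all three causality levels.
2. **Converse.** We place the whole past output in an auxiliary variable. The conditional output entropy then has an exact single-letter form, and the estimator of the code is admissible without modification.
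3. **Endpoints.** We also prove that the maximum is attained, and we treat the boundary case of rate zero.

Beyond elementary properties of entropy, the only results used without proof are Fano's inequality and Carathéodory's theorem.

### C. Paper Structure

Section II proves the matching lemma. Section III gives the model and the theorem and compares the proofs. Section IV concludes. Appendix A contains a routine compactness argument, and Appendix B proves the theorem.

## II. Notation and Preliminaries

All alphabets are finite and logarithms are to base 2. We write $[n]=\{1,\dots,n\}$, $X^n=(X_1,\dots,X_n)$ and $X_i^n=(X_i,\dots,X_n)$. Boldface letters are blocks of symbols. A kernel applied to blocks means the product kernel, for example $P_{U|T}(\mathbf u|\mathbf t)=\prod_i P_{U|T}(u_i|t_i)$. Conditional distributions on null events are fixed arbitrarily.

We use Fano's inequality in the form $I(M;Z)\ge(1-P_e)\log|\mathcal M|-1$, where $M$ is uniform on $\mathcal M$ and is decoded from $Z$ with error probability $P_e$. Carathéodory's theorem says that a convex combination of points in an $L$-dimensional affine space is a convex combination of at most $L+1$ of them.

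Let $\mathcal A$ be a finite set, and let $(E_a)_{a\in\mathcal A}$ be independent exponential variables of mean one. For a distribution $p$ on $\mathcal A$, define
$$
\sigma(p)=\operatorname*{arg\,min}_{a:\,p(a)>0}\frac{E_a}{p(a)} .
$$
Ties have probability zero and are broken in a fixed order.

**Lemma 1** (Matching Lemma [9]–[11]). *For distributions $p,q$ on $\mathcal A$ and any $a$ with $p(a)>0$,*
$$
\Pr\{\sigma(p)=a\}=p(a),\qquad 
\Pr\{\sigma(q)\ne a\mid\sigma(p)=a\}\le\min\Big\{1,\frac{p(a)}{q(a)}\Big\}.
$$

*Proof.* For numbers $c_b\ge0$, conditioning on $E_a$ gives
$$
\Pr\{E_b>c_bE_a\text{ for all }b\ne a\}=\mathbb E\big[e^{-E_a\sum_{b\ne a}c_b}\big]=\frac1{1+\sum_{b\ne a}c_b}.
$$
The choice $c_b=p(b)/p(a)$ proves the first claim. For the second, we may assume $q(a)>0$. The choice $c_b=p(b)/p(a)+q(b)/q(a)$ gives an event on which $\sigma(p)=\sigma(q)=a$, and its probability is at least $(1/p(a)+1/q(a))^{-1}$. The conditional probability of a mismatch is therefore at most $p(a)/(p(a)+q(a))$. ∎

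## III. Point-to-Point Channel

### A. Channel Model

We use the model of [5], writing $T$ for its side information $S_T$ and $F$ for its feedback $Y'$. The pairs $(S_i,T_i)$ of state and transmitter side information are i.i.d. with law $P_{ST}$. The output $Z_i$, which includes any receiver side information, comes from a memoryless channel $P_{Z|XS}$. We realize it as $Z_i=w(X_i,S_i,N_i)$, where the noise variables $N_i$ are i.i.d. and independent of $(S^n,T^n)$. The feedback is $F_i=\phi(Z_i)$ for a fixed, possibly constant, function $\phi$.

A code of length $n$ and rate $R\ge0$ carries a message $M$ that is uniform on $[\lceil2^{nR}\rceil]$ and independent of $(S^n,T^n,N^n)$. It consists of three deterministic maps:

1. an encoder, which computes $X_i$ from $M$, $F^{i-1}$ and either $T^{i-1}$ (strictly causal, SC), $T^i$ (causal, C) or $T^n$ (noncausal, NC);
2. a decoder, which computes $\hat M$ from $Z^n$;
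3. an estimator, which computes $\hat S^n$ from $Z^n$.

Given a distortion function $d:\mathcal S\times\hat{\mathcal S}\to[0,\infty)$ with maximum $d_{\max}$, put
$$
P_e^{(n)}=\Pr\{\hat M\ne M\},\qquad D^{(n)}=\frac1n\sum_{i=1}^n\mathbb E[d(S_i,\hat S_i)].
$$

### B. Capacity-Distortion Function

**Definition 1.** The pair $(R,D)$ is *achievable* if there are codes of rate $R$ with $P_e^{(n)}\to0$ and $\limsup_n D^{(n)}\le D$. For $\star\in\{\mathrm{SC},\mathrm C,\mathrm{NC}\}$, the C-D function $C^\star(D)$ is the supremum of the rates achievable at distortion $D$.

We take $D$ finite, since $D=\infty$ is equivalent to $D=d_{\max}$. Let $\mathcal P^{\mathrm{NC}}$ be the set of laws
$$
P=P_{ST}\,P_{U|T}\,P_{X|UT}\,P_{Z|XS}\,\mathbb 1\{F=\phi(Z)\}\,P_{V|UTF}\,P_{\hat S|UVZ},\tag{1}
$$
where $U$ and $V$ have arbitrary finite alphabets. The subset $\mathcal P^{\mathrm C}$ requires $P_{U|T}=P_U$. The subset $\mathcal P^{\mathrm{SC}}$ requires in addition $P_{X|UT}=P_{X|U}$. Define $\Delta(P)=\mathbb E[d(S,\hat S)]$ and
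$$
J(P)=I(U;Z)-I(U;T)-I(V;T|U,Z).\tag{2}
$$
Under (1) we have $H(V|U,T,Z)=H(V|U,T,F)$. Expanding (2) in two ways gives
$$
J(P)=H(U|T)-H(U|Z)+H(V|U,T,F)-H(V|U,Z),\tag{3}
$$
$$
J(P)=H(Z)-H(T)+H(T|U,V,Z)-H(Z|U,T).\tag{4}
$$

**Proposition 1.** *For each $\star$, the set $\{(J(P),\Delta(P)):P\in\mathcal P^\star\}$ is compact.*

*Proof.* See Appendix A. ∎

We may therefore define
$$
\mathcal P_D^\star=\{P\in\mathcal P^\star:\Delta(P)\le D\},\qquad R(\mathcal P_D^\star)=\max_{P\in\mathcal P_D^\star}J(P),
$$
where the maximum of the empty set is $-\infty$.

**Theorem 1** ([5, Theorem 1]). *Each of the relations*
$$
C^{\mathrm{SC}}(D)=R(\mathcal P_D^{\mathrm{SC}}),\qquad 
C^{\mathrm C}(D)=R(\mathcal P_D^{\mathrm C}),\qquad 
C^{\mathrm{NC}}(D)\ge R(\mathcal P_D^{\mathrm{NC}})
$$
*holds whenever its right-hand side is nonnegative. In the strictly causal and causal cases, if the right-hand side is negative, then no rate is achievable at distortion $D$.*

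*Proof.* See Appendix B. ∎

**Remark 1.** The sign condition is implicit in [5], which imposes it when defining the minimum distortion. It is needed only because rates cannot be negative while the formula can. For example, if $Z$ is constant, $T=S$ is a fair bit and $d$ is the Hamming distortion, then $R(\mathcal P_0^\star)=-1$.

### C. Discussion

The form (3), which [5] uses for numerical optimization, suggests the code. The encoder draws $U$ from $P_{U|T}$ and, one block later, draws $V$ from $P_{V|UTF}$. The receiver imitates these draws with the same random numbers, using the kernels $P_{U|Z}$ and $P_{V|UZ}$ that it can evaluate. By Lemma 1, the chance of disagreement is at most the ratio of the two likelihoods. By (3), this ratio is about $2^{k(R-J)}$ for a block of length $k$ carrying a message of rate $R$.

The table compares the ingredients. The counts for [5] refer to its causal scheme.

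| | [5] | [8] | This paper |
|---|---|---|---|
| Auxiliary rates | 2 | 1 | 0 |
| Rate conditions | 3 | 2 | 1 |
| Error analysis | Covering, packing, conditional typicality | Covering, joint typicality decoding | Lemma 1 |
| Noncausal case | Further binning | Not part of the theorem | Same code |

One could also chain the two separate constructions of [9, Theorems 2 and 3]. That would take two matchings per block, joined by an index whose rate must be chosen and then eliminated. Matching the whole triple removes this index.

For the converse, [3] uses the Csiszár sum identity, while [5] adds and later cancels a mutual information term involving $\hat S_i$. Both need a lemma that removes the past outputs from the estimator. We keep the variable $V_i=Z_{i+1}^n$ of those proofs, but let $U_i$ contain $Z^{i-1}$ whether or not it is fed back. All of these steps then become unnecessary.

### D. Special Cases

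*1) Communication-only mode.* For $D\ge d_{\max}$ we may take $V$ constant. Each block of our code is then the Gelfand–Pinsker code of [9, Theorem 2].

*2) Sensing-only mode.* By Theorem 1 and Proposition 1, the distortion $\min\{\Delta(P):P\in\mathcal P^\star,\ J(P)\ge0\}$ is achievable at rate zero. In the strictly causal and causal cases, no smaller distortion is achievable.

## IV. Conclusion

The C-D theorem of [5] follows from one matching per block and one entropy identity. Because the encoder produces the target joint law exactly, the distortion analysis needs no typicality argument. As in [5], the noncausal statement is only a lower bound.

## Appendix A: Proof of Proposition 1

This is the usual cardinality reduction [15, Appendix C], with crude bounds. Let $B=(S,T,X,Z,\hat S)$, and let $L$ be the size of its alphabet. By (4), the pair $(J,\Delta)$ is determined by $P_B$ and $H(T|U,V,Z)-H(Z|U,T)$.

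Fix $u$ with $P_U(u)>0$. The points
$$
\big(P_{B|U=u,V=v},\ H(T|Z,U=u,V=v)\big)
$$
lie in an affine space of dimension $L$. By Carathéodory's theorem, their average under $P_{V|U}(v|u)$ is also their average under weights $c(u,v)P_{V|U}(v|u)$, at most $L+1$ of which are nonzero.

Multiply the joint law by $c(u,v)$. This preserves $P_{UB}$ and $H(T|U,V,Z)$, and hence $(J,\Delta)$. Since $P_{UTF}$ is preserved, $c(u,v)P_{V|UTF}$ is again a kernel on the support of $P_{UTF}$. The new law is therefore in $\mathcal P^\star$. After relabeling $v$ separately for each $u$, we have $V\in[L+1]$.

Now apply the same step to the average under $P_U$ of the points
$$
\big(P_{B|U=u},\ H(T|V,Z,U=u)-H(Z|T,U=u)\big).
$$
It multiplies the law by a factor $c(u)$, preserves $(J,\Delta)$, and leaves at most $L+1$ values of $U$. Since $P_T$ is preserved, $c(u)P_{U|T}$ is a kernel on the support of $P_T$. It does not depend on $t$ if $P_{U|T}$ did not.

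Thus both auxiliary alphabets may be taken to be $[L+1]$. The kernels in (1) then range over a compact set, on which $J$ and $\Delta$ are continuous. ∎

## Appendix B: Proof of Theorem 1

### A. Proof of Achievability

Fix $P\in\mathcal P_D^\star$ and $0\le R<J(P)$. Given $n$, set
$$
k=\lfloor\sqrt n\rfloor,\qquad K=\lceil2^{(k+2)R}\rceil .
$$
Since $n\le k(k+2)$, the message can be written injectively as $(M_1,\dots,M_k)\in[K]^k$. We use $k$ blocks of length $k$ and send a fixed symbol in the remaining positions.

*1) Codebook generation.* The codebook $\omega$ is independent of $(M,S^n,T^n,N^n)$ and known at both ends. It has the following independent parts:

- for each $j\in[k]$, a family $E^{(j)}$ of exponential variables indexed by $\mathcal A=[K]\times\mathcal V^k\times\mathcal U^k$, defining a map $\sigma_j$ as in Section II;
- a dummy block $(\mathbf U_0,\mathbf T_0,\mathbf F_0,\mathbf Z_0)$ of $k$ i.i.d. letters drawn from $P$;
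- one uniform seed for each $X_i$ and each $\hat S_i$, used to sample from $P_{X|UT}$ and $P_{\hat S|UVZ}$.

*2) Encoding.* At the start of block $j$, the encoder forms the distribution
$$
p_j(m,\mathbf v,\mathbf u)=\mathbb 1\{m=M_j\}\,P_{V|UTF}(\mathbf v|\mathbf U_{j-1},\mathbf T_{j-1},\mathbf F_{j-1})\,P_{U|T}(\mathbf u|\mathbf T_j)
$$
and selects
$$
A_j=(M_j,\mathbf V_{j-1},\mathbf U_j)=\sigma_j(p_j).
$$
It generates $\mathbf X_j$ letter by letter from $(\mathbf U_j,\mathbf T_j)$ through $P_{X|UT}$.

This respects the causality level. For $P\in\mathcal P^{\mathrm C}$, the distribution $p_j$ does not involve $\mathbf T_j$, so each input uses only past and current side information. For $P\in\mathcal P^{\mathrm{SC}}$, it does not use the current side information either.

*3) Decoding.* Define
$$
q_j(m,\mathbf v,\mathbf u)=\frac1K\,P_{V|UZ}(\mathbf v|\mathbf U_{j-1},\mathbf Z_{j-1})\,P_{U|Z}(\mathbf u|\mathbf Z_j).
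$$
Starting from $\hat{\mathbf U}_0=\mathbf U_0$, the receiver computes
$$
(\hat M_j,\hat{\mathbf V}_{j-1},\hat{\mathbf U}_j)=\sigma_j(\hat q_j),\qquad j=1,\dots,k,
$$
where $\hat q_j$ is $q_j$ with $\hat{\mathbf U}_{j-1}$ in place of $\mathbf U_{j-1}$. For $1\le j<k$, it generates $\hat{\mathbf S}_j$ from $(\hat{\mathbf U}_j,\hat{\mathbf V}_j,\mathbf Z_j)$ through $P_{\hat S|UVZ}$. In the other positions, at most $3k$ in number, it outputs a fixed symbol.

*4) Analysis.* Let $\mathcal E$ be the event that $\sigma_j(q_j)\ne A_j$ for some $j$. Outside $\mathcal E$, induction on $j$ shows that $\hat q_j=q_j$ and that every $A_j$ is recovered.

Let $G_j$ consist of $(M,S^n,T^n,N^n)$ and all of $\omega$ except $E^{(j)}$. Then $G_j$ is independent of $E^{(j)}$. It determines $A_1,\dots,A_{j-1}$ and $p_j$, and the pair $(G_j,A_j)$ determines $q_j$. Fix $G_j$ and $a$, and apply Lemma 1 with $q$ equal to the value that $q_j$ takes when $A_j=a$. This gives
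$$
\Pr\{A_j=a\mid G_j\}=p_j(a),\tag{5}
$$
$$
\Pr\{\sigma_j(q_j)\ne A_j\mid G_j,A_j\}\le\min\Big\{1,\frac{p_j(A_j)}{q_j(A_j)}\Big\}.\tag{6}
$$

By (5), the sequences have the same joint law as if each $\mathbf V_{j-1}$ and $\mathbf U_j$ had been drawn from its product kernel with fresh randomness. Hence the letters $(S,T,U,X,Z,F,V)$ are i.i.d. with law $P$ across positions and blocks. Components that are never generated, such as $\mathbf V_k$, are simply omitted. It follows that
$$
\frac{p_j(A_j)}{q_j(A_j)}
=K\,\frac{P_{V|UTF}(\mathbf V_{j-1}|\mathbf U_{j-1},\mathbf T_{j-1},\mathbf F_{j-1})}{P_{V|UZ}(\mathbf V_{j-1}|\mathbf U_{j-1},\mathbf Z_{j-1})}\cdot\frac{P_{U|T}(\mathbf U_j|\mathbf T_j)}{P_{U|Z}(\mathbf U_j|\mathbf Z_j)}
$$
is $K$ times a product of $k$ independent copies of a variable $\xi$ whose law depends only on $P$. This variable takes finitely many positive values, and $\mathbb E[\log\xi]=-J(P)$ by (3).

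The function $\lambda\mapsto\mathbb E[(2^R\xi)^\lambda]$ equals $1$ at $\lambda=0$, where its derivative is $(R-J(P))\ln2<0$. It therefore takes a value $\rho<1$ at some $\lambda\in(0,1]$. Using (6), $\min\{1,x\}\le x^\lambda$ and $K\le2^{2R+1}2^{kR}$, we obtain
$$
\Pr\{\mathcal E\}\le kK^\lambda\big(\mathbb E[\xi^\lambda]\big)^k\le2^{2R+1}k\rho^k=:\epsilon_k .
$$

An estimator using the true $(\mathbf U_j,\mathbf V_j)$ and the same seeds has expected distortion $\Delta(P)\le D$ at each letter of blocks $1,\dots,k-1$. Our estimator agrees with it outside $\mathcal E$. Averaging over codebooks,
$$
\mathbb E_\omega\big[D^{(n)}+kP_e^{(n)}\big]\le D+d_{\max}\Big(\frac3k+\epsilon_k\Big)+k\epsilon_k=D+o(1).\tag{7}
$$
Fix a codebook that is no worse than this average. The resulting code is deterministic. Both terms on the left are nonnegative, so $D^{(n)}\le D+o(1)$ and $P_e^{(n)}\le(D+o(1))/k\to0$. Thus $(R,D)$ is achievable, and $C^\star(D)\ge R(\mathcal P_D^\star)$ whenever the right-hand side is positive.

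*5) The endpoint of rate zero.* It remains to show that $(0,D)$ is achievable if some $P\in\mathcal P_D^\star$ has $J(P)=0$.

Suppose first that some $P'\in\mathcal P^\star$ has $J(P')>0$. Use $P'$ with probability $\theta\in(0,1)$ and $P$ otherwise, and append this choice to $U$. The mixture is in $\mathcal P^\star$ and has $\Delta\le D+\theta d_{\max}$. By (4) and concavity of $H(Z)$, it has $J\ge\theta J(P')>0$. So the least distortion of a length-$n$ code with one message has limit superior at most $D+\theta d_{\max}$. Let $\theta\to0$.

Otherwise $J\le0$ throughout $\mathcal P^\star$. Replacing $V$ and $\hat S$ by constants shows that $I(U;Z)\le I(U;T)$ under $P$. Then $J(P)=0$ forces
$$
I(V;T|U,Z)=0,\qquad I(U;Z)=I(U;T).
$$
The first equality gives $P_{V|UTF}=P_{V|UZ}$ almost surely. We claim that also $P_{U|T}=P_{U|Z}$ almost surely. In the strictly causal and causal cases this holds because $I(U;Z)=I(U;T)=0$.

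In the noncausal case, the averaged channel $\sum_sP_{S|T}(s|t)P_{Z|XS}(\cdot|x,s)$ cannot depend on $x$ when $P_T(t)>0$. Indeed, suppose it differs at $(x,t)$ and $(x',t)$. Take a fair bit $U'$ independent of $(S,T)$, and send $x'$ when $(U',T)=(1,t)$ and $x$ otherwise. With constant $V$, this gives $J=I(U';Z)>0$, a contradiction. Hence $I(U;Z|T)=0$, and
$$
I(U;T|Z)=I(U;Z|T)+I(U;T)-I(U;Z)=0 .
$$
So $P_{U|T}=P_{U|TZ}=P_{U|Z}$ almost surely, as claimed.

Now run the code above with $R=0$ and $K=1$. Then $p_j=q_j$ almost surely, so $\Pr\{\mathcal E\}=0$ and (7) holds with $\epsilon_k=0$.

### B. Proof of Converse

Take any causal or strictly causal code, and define
$$
U_i=(M,T^{i-1},Z^{i-1}),\qquad V_i=Z_{i+1}^n .
$$
The variables at time $i$ have a law in the corresponding class $\mathcal P^\star$, for the following reasons:

- $U_i$ is independent of $(S_i,T_i,N_i)$.
- $X_i$ is a function of $(U_i,T_i)$, and of $U_i$ alone in the strictly causal case.
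- $V_i$ is obtained by running the code forward from $(U_i,T_i,F_i)$ with the future triples $(S_l,T_l,N_l)_{l>i}$. These triples are independent of $(U_i,S_i,T_i,X_i,Z_i)$.
- $\hat S_i$ is a function of $(U_i,V_i,Z_i)$, which contains $Z^n$.

Let $Q$ be uniform on $[n]$ and independent of everything else. Put $U=(Q,U_Q)$, $V=V_Q$, $S=S_Q$, and so on. Since $Q$ is independent of $(S,T)$ and is part of $U$, the resulting law $P_n$ is also in $\mathcal P^\star$. It satisfies $\Delta(P_n)=D^{(n)}$.

The chain rule gives
$$
H(T^n,Z^n|M)=\sum_{i=1}^nH(T_i,Z_i|U_i)=nH(T,Z|U),
$$
$$
H(T^n|M,Z^n)=\sum_{i=1}^nH(T_i|U_i,V_i,Z_i)=nH(T|U,V,Z).
$$
Subtracting the second line from the first,
$$
H(Z^n|M)=n\big[H(Z|U)+I(V;T|U,Z)\big].
$$
Moreover, $H(Z^n)\le nH(Z)$ and $I(U;T)=0$. Fano's inequality now yields
$$
(1-P_e^{(n)})R-\frac1n\le\frac1nI(M;Z^n)\le I(U;Z)-I(V;T|U,Z)=J(P_n).
$$

If $(R,D)$ is achievable, then $\liminf_nJ(P_n)\ge R$ and $\limsup_n\Delta(P_n)\le D$. By Proposition 1, some $P\in\mathcal P^\star$ has $J(P)\ge R$ and $\Delta(P)\le D$. Hence $R\le R(\mathcal P_D^\star)$. In particular, no rate is achievable when $R(\mathcal P_D^\star)<0$. ∎
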